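# Syntax Nearly Determines Semantics in Linear Abstraction of ReLU Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear abstraction replaces a neuron by a linear combination of other neurons of its layer. The semantic variant fits this combination on sample inputs and has a guarantee only there. Syntactic abstraction by bisimulation reads the weights and is valid everywhere, but it merely merges neurons. We ask which linear replacements are valid on all inputs, and whether the weights reveal them. For ReLU neurons, we show that a small semidefinite program in the weights determines the least error of any replacement by $k$ neurons up to a factor $O(\sqrt{\log k})$, and that this factor is tight. We derive a data-free algorithm that is within logarithmic factors of the best linear abstraction of a layer, in both size and error. Further, we determine the largest advantage of linear combinations over merging in dimension $d$. It is $\Theta(\min\{\sqrt k,\sqrt{d\log(2+k/d)},d\})$.

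## 1 Introduction

**Neural Network Abstractions.** An abstraction of a neural network is a smaller network whose neurons remain linked to the original ones. Bisimulation [13] obtains this link *syntactically*, by merging neurons with similar weights. DeepAbstract [2] obtains it *semantically*, by merging neurons with similar activations on a finite I/O set. Chau, Křetínský and Mohr [4] replace merging by linear combinations, and their experiments show much larger reductions.

However, the error theorem of [4] assumes that each removed neuron is close to its replacement, and this is only established on the I/O set. The same paper evaluates a weight-based variant, but a linear relation between weight vectors need not survive the activation function. So we have expressive abstractions without a global guarantee, and globally valid ones that can only merge. This raises a question: *what is the syntactic counterpart of linear abstraction, and how much stronger is it than bisimulation?*

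**Our Contribution.** We answer the question for ReLU layers. Rescale the basis neurons and consider their displacements from the neuron to be removed. Bisimulation asks for one short displacement. The right condition for linear abstraction is that some average of the displacements' outer products has small spectral norm.

Soundness of this condition is elementary. Our main result is the converse: coefficients of arbitrary sign and size gain at most a factor $O(\sqrt{\log k})$. Thus, a signed approximation problem over infinitely many inputs reduces to a convex condition on the weights. This also makes the choice of the basis tractable.

**Summary.** We obtain the following results.

- We characterize the least global error of a linear replacement up to a tight factor $\Theta(\sqrt{\log k})$ (Thm. 1).
- If a layer of $n$ neurons has a basis of size $k$ with error $\varepsilon$, we find one of size $O(k\log n)$ with error $O(\varepsilon\sqrt{\log 2k})$ in polynomial time (Thm. 2).
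- We determine the worst-case gap in error to bisimulation for all $k$ and $d$ (Thm. 3). We also show a superpolynomial gap in size (Thm. 4).
- We extend the characterization to balls and boxes of inputs, with a logarithmic loss (Thm. 5).

**Related Work.** Data-free methods merge similar neurons [13, 15] or sample them by importance [10]. Data-driven methods select a basis from sampled activations [4, 5, 16]. To our knowledge, none of them is guaranteed to compete with the best globally valid linear abstraction of the given layer. For explicit matrices, column selection in the maximum norm achieves a factor $O(k)$ with $O(k\log n)$ columns, against the stronger benchmark of all rank-$k$ matrices [6].

Lower bounds for approximating one ReLU neuron by others are known for *random* bases [7, 8, 19]. Zhou, Ge and Jin [20] use test functions to show that small Gaussian loss forces a student neuron close to each teacher neuron, assuming nonnegative output weights. Our bound applies to every basis and all coefficients, and it nearly matches an upper bound on each instance.

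The closest work technically concerns radial bump functions of shallow networks. Ongie et al. [12] construct such bumps. Wojtowytsch [18] shows, using spherical averages and polynomial approximation, that their least norm grows linearly in the dimension. Our test functional uses this idea with the roles of weights and inputs exchanged, and the term $d$ in Thm. 3 corresponds to his result. We combine it with Gaussian rank reduction [11, 14] and Ball's complex plank theorem [3]. The rounding in Thm. 2 follows the covering argument of Ahlswede and Winter [1].

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. Vector norms are Euclidean, matrix norms are spectral, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants.

A neuron is a vector $w\in\mathbb R^d$ that computes $\langle w,x\rangle_+$. Its last coordinate is the bias, so an input $z$ of the layer is read as $x=(z,1)$. We fix a neuron $w\ne0$ and a *basis* $B=\{w_1,\dots,w_k\}$ with $k\ge1$.

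### 2.1 Syntactic and Semantic Abstractions

**Semantic Information.** The *global error* of $w$ with respect to $B$ is

$$\varepsilon(w,B)=\min_{\alpha\in\mathbb R^k,\ \ell\text{ linear}}\ \max_{\|x\|\le1}\Big|\langle w,x\rangle_+-\sum_j\alpha_j\langle w_j,x\rangle_+-\ell(x)\Big|.$$

This is the residual that enters the error theorem of [4], now bounded by $\varepsilon\|x\|$ on all inputs. The free linear term only strengthens our lower bounds, and our constructions do not use it. The error of a basis for a layer is the largest global error of a neuron of that layer.

Letting the last coordinate of $x$ vary costs little. Suppose the bound $\varepsilon\|x\|$ holds only at the points $(z,1)$. By homogeneity, it holds whenever $x_d\ge0$. The residual has the form $g(x)+\langle a,z\rangle+bx_d$ with $g$ even, and the points $(\pm z,0)$ give $\|a\|\le\varepsilon$. Hence $\big|g(x)+b|x_d|\big|\le2\varepsilon\|x\|$ everywhere. So adding the constant neuron $e_d$ to $B$ gives global error at most $2\varepsilon$.

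**Bisimulation.** Let $J=\{j:\langle w,w_j\rangle\ne0\}$. For $j\in J$, define the *displacement*

$$u_j=\frac{\|w\|^2}{\langle w,w_j\rangle}\,w_j-w .$$

Then $u_j\perp w$, and $w+u_j$ is a multiple of $w_j$. The *merging distance* is

$$\delta(w,B)=\min\Big\{\|w\|,\ \min_{j\in J}\|u_j\|\Big\}.$$

Up to a factor $\sqrt2$, this is the distance from $w$ to the nearest multiple of a basis neuron. It is a Euclidean version of the $\delta$-bisimulation of [13] that also permits rescaling.

## 3 Linear Abstraction

**Example.** The vector $e_1+e_2$ lies in the span of $e_1$ and $e_2$. Yet $(x_1+x_2)_+$ and $(x_1)_++(x_2)_+$ differ by $1$ at $x=(1,-1)$. In contrast, $w=e_0$ is not in the span of the vectors $w_j=e_0+e_j$, $1\le j\le k$, and its merging distance is $1$. Still, the average of these $k$ neurons differs from $w$ by at most $\frac1k\sum_j|x_j|\le\|x\|/\sqrt k$. The displacements are long, but no input is aligned with many of them.

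We now discuss how to find the coefficients (3.1), how to find the basis (3.2), and how to build the smaller layer (3.3).

### 3.1 Finding the Coefficients

The example suggests the *semidefinite distance*

$$\sigma(w,B)=\min\Big\{\|w\|,\ \min_{\mu}\Big\|\sum_{j\in J}\mu_ju_ju_j^\top\Big\|^{1/2}\Big\},$$

where $\mu$ ranges over the probability vectors on $J$. The inner minimum is the square root of the value of a semidefinite program. Taking point masses for $\mu$, and comparing trace with spectral norm, gives

$$\sigma\le\delta\le\sigma\sqrt{\min\{k,d\}}. \tag{1}$$

If $\sigma=\|w\|$, we replace $w$ by zero. Otherwise, we replace it by $\sum_j\mu_j\langle w+u_j,x\rangle_+$ for an optimal $\mu$. This is sound, because

$$\Big|\langle w,x\rangle_+-\sum_j\mu_j\langle w+u_j,x\rangle_+\Big|\le\sum_j\mu_j|\langle u_j,x\rangle|\le\Big\|\sum_j\mu_ju_ju_j^\top\Big\|^{1/2}\|x\|. \tag{2}$$

No other choice of coefficients does much better.

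**Theorem 1 (Soundness and Completeness).** *For every neuron $w$ and every basis $B$ of $k$ neurons with $\delta>0$,*

$$\frac{\sigma}{1200\sqrt{\lceil\ln(3k\sigma^2/\delta^2)\rceil}}\ \le\ \varepsilon(w,B)\ \le\ \sigma .$$

*In particular, $\sigma\le1200\sqrt{\lceil\ln3k\rceil}\,\varepsilon$. There are instances with arbitrarily large $k$ in which $\sigma\ge c\sqrt{\log k}\,\varepsilon$.*

If $\delta=0$, all three quantities vanish. The proof is in Appendix A. It turns a dual solution of the program into a signed measure on inputs. Every basis neuron integrates to *exactly* zero, so the size of the coefficients is irrelevant.

### 3.2 Finding the Basis

Consider a layer $w_1,\dots,w_n$. Let $u_{ij}$ be the displacement of $w_j$ from $w_i$, defined when $\langle w_i,w_j\rangle\ne0$. Sums over $j$ range over these indices.

**Algorithm 1** (given $k$ and $\varepsilon>0$).

1. Set $s=1200\sqrt{\lceil\ln3k\rceil}\,\varepsilon$ and $L=\lceil8\ln8n\rceil$.
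2. Minimize $\sum_{j=1}^n y_j$ over $y\in[0,1]^n$ and $\mu$. The constraints, for all $i$ with $\|w_i\|>s$, are
$$\sum_j\mu_{ij}=1,\qquad\sum_j\mu_{ij}u_{ij}u_{ij}^\top\preceq s^2I,\qquad0\le\mu_{ij}\le y_j,\qquad\mu_{ij}\|u_{ij}\|^2\le s^2y_j .$$
3. Put each $w_j$ into $B$ independently with probability $p_j=\min\{1,Ly_j\}$.

The last constraint is redundant for integral $y$. It is what makes the rounding work.

**Theorem 2 (Near-optimal Basis).** *Suppose that the layer has a basis of at most $k$ neurons with error at most $\varepsilon$. Then, with probability at least $1/2$, Algorithm 1 returns a basis $B$ with $|B|=O(k\log n)$ and $\sigma(w_i,B)=O(\varepsilon\sqrt{\log2k})$ for all $i$.*

The proof is in Appendix B. The algorithm runs in polynomial time, since solving the program approximately only affects the constants. Its output can be checked by computing $\sigma$. Moreover, an optimal value above $k$ certifies that no basis of size $k$ has error $\varepsilon$.

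### 3.3 Replacement

Each term $\langle w+u_j,x\rangle_+$ is a positive multiple of $\langle w_j,x\rangle_+$ or of the *mirror neuron*

$$\langle-w_j,x\rangle_+=\langle w_j,x\rangle_+-\langle w_j,x\rangle .$$

We keep the basis, add the mirrors that are needed, and update the outgoing weights as in [4]. The result is an ordinary ReLU layer with at most $2|B|$ neurons, and all replacement coefficients are nonnegative.

## 4 Comparison to the δ-Bisimulation

By Theorem 1 with $k=1$, the best replacement by a single basis neuron has global error $\Theta(\delta)$. Hence the ratio $\delta/\varepsilon$ measures what linear combinations gain over any form of merging. Let $G(k,d)$ be its supremum over all neurons and all bases of at most $k$ neurons in $\mathbb R^d$ with $\delta>0$.

**Theorem 3 (Gap in Error).** *For all $k\ge1$ and $d\ge2$,*

$$G(k,d)=\Theta\Big(\min\Big\{\sqrt k,\ \sqrt{d\log(2+k/d)},\ d\Big\}\Big).$$

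For $k\le d$, plain averaging is already extremal. For larger $k$, our extremal replacements use coefficients of both signs. In fixed dimension, the gain is bounded however large the basis is. The proof is in Appendix C.

Theorem 3 compares the two methods on the same basis. Merging cannot catch up by choosing polynomially many representatives of its own.

**Theorem 4 (Gap in Size).** *Let $0<p\le1/2$, let $D\ge p^{-2}$ be an integer, and let $k=D^4$. There is a layer in $\mathbb R^D$ that has a basis of at most $k$ neurons with error at most $\sqrt{12p}$. However, every set $B'\subset\mathbb R^D$ with $\delta(w,B')\le1/5$ for all neurons $w$ of the layer has at least $k^{\,c\log k/\log(1/p)}$ elements.*

The proof is in Appendix D. The replacements in the lower bound of Theorem 3 and in Theorem 4 use no mirrors, so they are linear abstractions exactly in the sense of [4].

## 5 Bounded Input Regions

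In verification, the inputs usually lie in a ball or a box. After a translation, both have the form

$$K=\{z:z^\top M_iz\le1\text{ for }i=1,\dots,q\},\qquad M_i\succeq0,\quad\textstyle\sum_iM_i\succ0 .$$

In this section, neurons are affine functions $f,f_1,\dots,f_k$ of $z$, with linear parts $w\ne0,w_1,\dots,w_k$. If $f$ has no zero in $K$, then $f_+$ is affine on $K$. So assume $f(z_0)=0$ for some $z_0\in K$.

Scale $f$ such that $\max_{z\in K}\langle w,z\rangle=1$, and let $z^*$ attain this maximum. Put $a_j=\langle w_j,z^*\rangle$. For $a_j\ne0$, define $\beta_j$ and $u_j$ by

$$(f_j/a_j-f)(z_0+v)=\beta_j+\langle u_j,v\rangle .$$

Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}(M_iQ)\le1\text{ for all }i\}$. The semidefinite distance becomes

$$\sigma_K^2=\min\Big\{1,\ \min_\mu\max_{Q\in\mathcal Q}\sum_j\mu_j\big(\beta_j^2+u_j^\top Qu_j\big)\Big\}.$$

**Theorem 5 (Bounded Regions).** *Either zero or a convex combination of the functions $(f_j/a_j)_+$ approximates $f_+$ on $2K$ with error at most $4\sigma_K$. Conversely, for all $\alpha\in\mathbb R^k$ and all affine $\ell$,*

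$$\max_{2K}\Big|f_+-\sum_j\alpha_j(f_j)_+-\ell\Big|\ \ge\ \frac{c\,\sigma_K}{\log(k+q+A)},\qquad\text{where }A=\sum_j|\alpha_ja_j| .$$

The proof is in Appendix E. The convex combination has $A=1$. To beat it by a factor $g$ that is much larger than $\log(k+q)$, one needs coefficients that are exponential in $g$.

## 6 Conclusions

For ReLU layers, globally valid linear abstraction is essentially syntactic. One semidefinite condition on the weights describes it, yields a near-optimal basis, and shows how much it gains over bisimulation.

Our results concern the neurons of one layer on all inputs, or on a ball or box. They do not limit what can be gained from a data distribution, or from the nonconvex set of values that reach a deep layer. We have neither optimized the constants nor run experiments. It remains open whether the dependence on $A$ in Theorem 5 can be removed, and whether Theorem 2 extends to boxes.

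# Appendix

We use the following known facts.

- **(F1)** For $0<\lambda<1$, $\Pr[\chi^2_r\le\lambda r]\le(\lambda e^{1-\lambda})^{r/2}$. This is at most $e^{-r}$ for $\lambda=1/25$, and at most $e^{-0.31r}$ for $\lambda=1/4$.
- **(F2)** *Complex plank theorem* [3]. For any $u_1,\dots,u_b\in\mathbb C^d$, there is a unit vector $\zeta\in\mathbb C^d$ with $|\langle u_j,\zeta\rangle|\ge\|u_j\|/\sqrt b$ for all $j$.
- **(F3)** *Chernoff bounds* [17]. Let $X_j$ be independent positive semidefinite $N\times N$ matrices with $\|X_j\|\le b$ and $\|\sum\mathbb EX_j\|\le M$. Then $\Pr[\|\sum X_j\|\ge6M]\le N2^{-6M/b}$. Independent scalars in $[0,b]$ with total mean $M$ have sum below $M/2$ with probability at most $e^{-M/(8b)}$.
- **(F4)** *Symmetrization and contraction* [9]. For independent copies $V_1,\dots,V_N$ of a random vector $V$,
$$\mathbb E\max_{\|x\|\le1}\Big|\frac1N\sum_l\langle V_l,x\rangle_+-\mathbb E\langle V,x\rangle_+\Big|\le4\sqrt{\mathbb E\|V\|^2/N}.$$

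## A Proof of Theorem 1

We first construct a functional in one variable that detects a kink. Then we lift it to the input space.

For an integer $m\ge1$, let

$$F(\theta)=\frac{\sin^2m\theta}{m\sin^2\theta}=\sum_{|i|<m}\Big(1-\frac{|i|}m\Big)\cos2i\theta$$

be the Fejér kernel. For $\theta$ uniform on $[0,2\pi]$, we have $\mathbb EF=1$ and $\mathbb E[F\sin^2\theta]=1/(2m)$. For continuous $\varphi:[-1,1]\to\mathbb R$, define

$$\Lambda(\varphi)=-\mathbb E\big[\varphi(\sin\theta)\cos(4m\theta)F(\theta)\big].$$

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^{2m+1}$ and independent of $\theta$.

**Lemma 1 (Detecting a Kink).**

1. *$\Lambda$ vanishes on polynomials of degree at most $2m+1$.*
2. *$\Lambda(|\cdot|)\ge1/(60m)$.*
3. *For $\rho>0$, the function $t\mapsto\mathbb E|t+\rho\Theta_1|$ agrees with a polynomial of degree $2m$ on $[-\rho,\rho]$.*

*Proof.* We have

$$\cos(4m\theta)F(\theta)=\sum_{|i|<m}(1-|i|/m)\cos\big(2(2m+i)\theta\big).$$

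All frequencies are at least $2m+2$, which gives 1.

For $l\ge1$, $\mathbb E[|\sin\theta|\cos2l\theta]=-\frac2{\pi(4l^2-1)}$. Hence

$$\Lambda(|\cdot|)=\frac2\pi\sum_{|i|<m}\frac{1-|i|/m}{4(2m+i)^2-1}\ge\frac2\pi\cdot\frac m{36m^2}\ge\frac1{60m}.$$

For 3, the second derivative of the function is twice the density of $\rho\Theta_1$. On $(-\rho,\rho)$, this density is proportional to $(1-t^2/\rho^2)^{m-1}$. ∎

**Lemma 2 (Annihilating the Basis).** *Let $\|w\|=1$ and $0<R\le1$. Let $P$ be a matrix with at most $2m+1$ rows such that $\|P\|_F\le1$ and $\|Pu_j\|\ge R$ for all $j\in J$. Then $\varepsilon(w,B)\ge R/(120\sqrt m)$.*

*Proof.* Pad $P$ with zero rows so that it has $2m+1$ rows. Since $u_j\perp w$, we may replace $P$ by $P(I-ww^\top)$ and assume $Pw=0$. Define

$$X=R\sin\theta\cdot w+P^\top\Theta,\qquad T(g)=-\mathbb E\big[g(X)\cos(4m\theta)F(\theta)\big].$$

We evaluate $T$ on each part of the residual.

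- It vanishes on linear functions, by Lemma 1.1. Since $t_+=(|t|+t)/2$, it follows that $T(\langle v,\cdot\rangle_+)=\frac12T(|\langle v,\cdot\rangle|)$ for all $v$.
- For $j\notin J$, the value $\langle w_j,X\rangle$ does not depend on $\theta$. So $T$ vanishes on this neuron.
- For $j\in J$, we have $|\langle w_j,X\rangle|=|\langle w,w_j\rangle|\cdot|R\sin\theta+\langle Pu_j,\Theta\rangle|$. By Lemma 1.3 with $\rho=\|Pu_j\|\ge R$, its mean over $\Theta$ is a polynomial of degree $2m$ in $\sin\theta$. So $T$ vanishes on this neuron, too.
- Since $\langle w,X\rangle=R\sin\theta$, Lemma 1.2 gives $T(\langle w,\cdot\rangle_+)\ge R/(120m)$.

Thus every residual $g$ satisfies $T(g)\ge R/(120m)$. For an optimal residual, $|g(x)|\le\varepsilon\|x\|$ by homogeneity. The Cauchy–Schwarz inequality and $\mathbb EF=1$ give

$$T(g)\le\varepsilon\,\mathbb E[F\|X\|]\le\varepsilon\,\mathbb E[F\|X\|^2]^{1/2}=\varepsilon\Big(\frac{R^2}{2m}+\frac{\|P\|_F^2}{2m+1}\Big)^{1/2}\le\frac\varepsilon{\sqrt m}.\qquad∎$$

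*Proof (of Theorem 1).* The upper bound follows from (2), because a mirror differs from its neuron by a linear function.

For the lower bound, scale so that $\|w\|=1$. We have $\|M\|=\max\{\operatorname{tr}(MQ):Q\succeq0,\operatorname{tr}Q=1\}$ for $M\succeq0$. So the minimax theorem yields $Q\succeq0$ with $\operatorname{tr}Q=1$ and $u_j^\top Qu_j\ge\sigma^2$ for all $j\in J$.

Let $r=\lceil\ln(3k\sigma^2/\delta^2)\rceil$. By (1), $r\ge2$. Let $\Gamma$ be an $r\times d$ matrix with independent $N(0,1/r)$ entries, and put $P_1=\Gamma Q^{1/2}$. Then $\mathbb E\|P_1\|_F^2=1$, and $\|P_1u_j\|^2$ is distributed as $(u_j^\top Qu_j)\chi_r^2/r$.

Call $j\in J$ *bad* if $\|P_1u_j\|<\sigma/5$. By (F1), the expected number of bad indices is at most $ke^{-r}\le\delta^2/(3\sigma^2)$. By Markov's inequality, some outcome has $\|P_1\|_F^2\le3$ and $b\le\delta^2/\sigma^2$ bad indices.

If $b\ge1$, apply (F2) to the bad displacements, and let $P_2$ have the rows $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Then $\|P_2\|_F=1$, and $\|P_2u_j\|\ge\delta/\sqrt b\ge\sigma$ for every bad $j$. If $b=0$, let $P_2=0$.

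Stack $P_1$ and $P_2$ and divide by $2$. The resulting matrix $P$ has $r+2\le2r+1$ rows. It satisfies $\|P\|_F\le1$ and $\|Pu_j\|\ge\sigma/10$ for all $j\in J$. Lemma 2 with $m=r$ gives the lower bound.

For tightness, use the lower bound of Theorem 3 with $k=d^2$. Its proof does not use Theorem 1. It gives instances with $\varepsilon\le C\delta/\sqrt{d\log d}$, whereas $\sigma\ge\delta/\sqrt d$ by (1). ∎

## B Proof of Theorem 2

Let $B^*$ be the assumed basis. By Theorem 1, $\sigma(w_i,B^*)\le s$ for all $i$. Let $y$ be the indicator vector of $B^*$, and let $\mu_{i,\cdot}$ be optimal for $\sigma(w_i,B^*)$. This solution is feasible. In particular, the last constraint holds because each summand $\mu_{ij}u_{ij}u_{ij}^\top$ is dominated by $s^2I$. So the optimum is at most $k$, and $\Pr[|B|>4Lk]\le1/4$.

Neurons with $\|w_i\|\le s$ have $\sigma\le s$. Fix any other $i$. Put $\nu_{ij}=\mu_{ij}/p_j$ if $w_j\in B$, and $\nu_{ij}=0$ otherwise. Then $\mathbb E\nu_{ij}=\mu_{ij}$.

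If $p_j<1$, the constraints give $\nu_{ij}\le1/L$ and $\nu_{ij}\|u_{ij}\|^2\le s^2/L$. If $p_j=1$, the term is deterministic, and we split it into $L$ equal parts that obey the same bounds. All $u_{ij}$ lie in a space of dimension at most $n$. By (F3),

$$\sum_j\nu_{ij}\ge\frac12\qquad\text{and}\qquad\Big\|\sum_j\nu_{ij}u_{ij}u_{ij}^\top\Big\|\le6s^2$$

hold, except with probability $e^{-L/8}+n2^{-6L}\le1/(4n)$. Normalizing $\nu_{i,\cdot}$ then shows $\sigma(w_i,B)\le\sqrt{12}\,s$. A union bound over $i$ completes the proof. ∎

## C Proof of Theorem 3

**Upper Bound.** Put $\gamma=\delta^2/\sigma^2$ and $h=\min\{k,d\}$, so that $1\le\gamma\le h$ by (1). Theorem 1 gives

$$(\delta/\varepsilon)^2\le C\gamma\ln(3ek/\gamma)\le Ch\ln(3ek/h),$$

because the middle expression increases in $\gamma$ on $[1,3k]$. The right side is $O(k)$ and $O(d\log(2+k/d))$.

For the third term, let $\|w\|=1$. Lemma 2 with $P=I/\sqrt d$, $R=\delta/\sqrt d$ and $m=d$ gives $\delta/\varepsilon\le120d$.

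**Lower Bound.** Let $D=d-1$, write $x=(t,y)\in\mathbb R\times\mathbb R^D$, and let $w=(1,0)$. All basis neurons have the form $(1,u)$ with $\|u\|\ge1$, so $\delta=1$.

The example of Section 3 gives $G(k,d)\ge\sqrt{\min\{k,D\}}$. This suffices if $81D>\min\{k,e^{D/4}\}$, since then $k=O(d)$ or $d=O(1)$.

Otherwise, $D\ge32$. Let $r\ge1$ be the largest integer with

$$r^2\,81^rD\le\min\{k,e^{D/4}\}.$$

Then $r\ge c\min\{\log(2+k/d),d\}$. It remains to achieve an error of $O(1/\sqrt{rD})$.

*Coefficients.* Consider the majority polynomial

$$\psi(z)=\Pr[\mathrm{Bin}(2r-1,z)\ge r]=\sum_{i=r}^{2r-1}c_iz^i .$$

We have $\sum_ic_i=1$ and $\sum_i|c_i|\le\sum_i\binom{2r-1}i2^{2r-1-i}\le9^r$. Markov's inequality, applied to the number of failures, gives $0\le1-\psi(z)\le\min\{1,2(1-z)\}$ on $[0,1]$.

Let $U_i\sim N(0,\frac{4i}{rD}I_D)$ for $r\le i<2r$. The characteristic function of $\langle U_i,y\rangle$ at $\omega$ equals $z^i$, where $z=\exp(-2\omega^2\|y\|^2/(rD))$. We use the identity $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$. For $\|y\|\le1$, it yields

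$$\begin{aligned}\Big|\sum_ic_i\,\mathbb E\big(t+\langle U_i,y\rangle\big)_+-t_+\Big|&=\frac1\pi\Big|\int_0^\infty\cos(\omega t)\,\frac{1-\psi(z)}{\omega^2}\,d\omega\Big|\\&\le\frac1\pi\int_0^\infty\min\Big\{\frac1{\omega^2},\frac4{rD}\Big\}d\omega\ \le\ \frac2{\sqrt{rD}}.\end{aligned}$$

Here, the linear parts cancel because $\sum_ic_i=1$ and $\mathbb EU_i=0$.

*Sampling.* Draw $N=81^rrD$ independent copies of each $U_i$. Use the neurons $(1,U_i)$ as the basis, each with coefficient $c_i/N$. There are $rN\le\min\{k,e^{D/4}\}$ of them.

By (F1), some copy has norm below $1$ with probability at most $e^{D/4-0.31D}<1/4$. Since $\mathbb E\|(1,U_i)\|^2\le9$, (F4) bounds the expected total sampling error by $9^r\cdot12/\sqrt N=12/\sqrt{rD}$. So the sampling error exceeds $24/\sqrt{rD}$ with probability at most $1/2$. Hence some outcome has $\delta=1$ and $\varepsilon\le26/\sqrt{rD}$. ∎

## D Proof of Theorem 4

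Let $r=\lfloor\log D/\log(1/p)\rfloor-1\ge1$, so that $p^{r+1}\ge1/D$. Draw $b_1,\dots,b_k\in\{0,1\}^D$ with independent Bernoulli($p$) entries. The layer consists of the basis neurons $w_j=b_j-p\mathbf 1$ and of the neurons $w_S=(1-p)\mathbf 1_S$, one for each $r$-element set $S$ of coordinates.

**Linear Abstraction.** Fix $S$, and let $J_S$ contain the indices $j$ for which $b_j$ equals $1$ on $S$. Given $j\in J_S$, the vector $w_j-w_S$ has independent centered entries of variance at most $p$. Thus, the matrices

$$X_j=\mathbf 1[j\in J_S]\,(w_j-w_S)(w_j-w_S)^\top$$

satisfy $\|X_j\|\le D$ and $\|\sum_j\mathbb EX_j\|\le kp^{r+1}$, where $kp^{r+1}\ge D^3$. By (F3), the bounds

$$\Big\|\sum_jX_j\Big\|\le6kp^{r+1}\qquad\text{and}\qquad|J_S|\ge kp^r/2$$

hold, except with probability $D2^{-6D^2}+e^{-D^3/8}<2^{-D}$. So some outcome satisfies them for all $S$.

Inequality (2) does not use orthogonality, and we apply it with $u_j=w_j-w_S$. It shows that the average of the neurons in $J_S$ replaces $w_S$ with error at most $\sqrt{12p}$.

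**Merging.** All $w_S$ have the same norm, which is at least $1/2$. For $S\ne S'$, both $\|w_S-w_{S'}\|$ and $\|w_S+w_{S'}\|$ are at least $\sqrt2(1-p)>3/5$.

Suppose both vectors are within $1/5$ of one line through the origin. Then the lengths of their projections onto the line differ by at most $1/5$. So one of the two norms above is at most $3/5$, a contradiction.

Hence each $w_S$ needs its own representative, and $|B'|\ge\binom Dr\ge(D/r)^r$. Since $\log D/(3\log(1/p))\le r\le\sqrt D$, this is at least $k^{\log k/(96\log(1/p))}$. ∎

## E Proof of Theorem 5

**Upper Bound.** For $z\in2K$, put $v=z-z_0\in3K$. Then $vv^\top/9\in\mathcal Q$. If $\sigma_K=1$, replacing $f_+$ by zero has error at most $|\langle w,v\rangle|\le3$. Otherwise, an optimal $\mu$ gives an error of at most

$$\sum_j\mu_j|\beta_j+\langle u_j,v\rangle|\le\Big(\sum_j\mu_j\beta_j^2\Big)^{1/2}+\Big(\sum_j\mu_j\langle u_j,v\rangle^2\Big)^{1/2}\le4\sigma_K .$$

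**Lower Bound.** Assume $\sigma_K>0$. By the minimax theorem, some $Q\in\mathcal Q$ satisfies $\beta_j^2+u_j^\top Qu_j\ge\sigma_K^2$ for all $j$ with $a_j\ne0$. Let $m$ be the least positive integer with $2^m\ge480m(k+q+A)$, and put $r=2m+1$. Then $m=O(\log(k+q+A))$.

*The projection.* Let $P_0=\Gamma Q^{1/2}$, where $\Gamma$ has $r$ rows and independent $N(0,1/r)$ entries. The variable $Y_i=r\operatorname{tr}(P_0M_iP_0^\top)$ is a nonnegative combination of $\chi^2_r$ variables with total weight at most $1$. By convexity, $\mathbb Ee^{Y_i/4}\le2^{r/2}$, and thus $\Pr[Y_i>9r]\le e^{-r}$.

Since $(k+q)e^{-r}<1$, this bound and (F1) give an outcome with $Y_i\le9r$ for all $i$ and $\|P_0u_j\|\ge(u_j^\top Qu_j)^{1/2}/5$ for all $j$. Put $P=P_0/9$, $\rho_j=\|Pu_j\|$ and $R=\sigma_K/1485$. Then

$$P^\top\Theta\in\tfrac13K\ \text{ for all unit }\Theta,\qquad|\beta_j|+\rho_j\ge\sigma_K/45=33R .$$

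*The functional.* Let $\Pi v=v-\langle w,v\rangle z^*$, so that $\Pi K\subseteq2K$. Define $T$ as in Lemma 2, but with

$$X=z_0+R\sin\theta\cdot z^*+\Pi P^\top\Theta\ \in\ K+\tfrac13K+\tfrac23K=2K .$$

Then $|T(g)|\le\max_{2K}|g|$. As before, $T$ vanishes on affine functions and on the neurons with $a_j=0$. Moreover, $f(X)=R\sin\theta$, so $T(|f|)\ge R/(60m)$.

For $a_j\ne0$, we have $\langle u_j,z^*\rangle=0$. Hence $f_j(X)/a_j=R\sin\theta+\beta_j+\langle Pu_j,\Theta\rangle$, and

$$T(|f_j|)=|a_j|\,\Lambda\big(h_j(R\,\cdot)\big),\qquad\text{where }h_j(t)=\mathbb E|t+\beta_j+\rho_j\Theta_1| .$$

There are two cases.

- If $|\beta_j|+R\le\rho_j$, then $h_j$ is a polynomial of degree $2m$ on $[-R,R]$ by Lemma 1.3. So $T(|f_j|)=0$.
- Otherwise, $\rho_j<|\beta_j|+R$, and therefore $|\beta_j|>16R$. For $|t|\le R$,
$$h_j(t)=|t+\beta_j|+2\,\mathbb E\big(\rho_j\Theta_1-|t+\beta_j|\big)_+ .$$
The first term is affine on $[-R,R]$. The integrand of the second is at most $2R$, and it vanishes unless $\Theta_1>15/17$. The standard cap bound $\Pr[\Theta_1>s]\le e^{-rs^2/2}$ shows that this event has probability at most $2^{-m}$. So $|T(|f_j|)|\le4R|a_j|2^{-m}$.

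Altogether, the residual $g=f_+-\sum_j\alpha_j(f_j)_+-\ell$ satisfies

$$\max_{2K}|g|\ \ge\ T(g)\ \ge\ \frac12\Big(\frac R{60m}-4RA\,2^{-m}\Big)\ \ge\ \frac R{240m}.\qquad∎$$
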